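# THE OPTIMAL SMOOTHNESS OF WELL-POSED MONOTONE OPERATORS ON $L^p$, $1<p<2$, AND RATES OF STRONG CONVERGENCE IN 2-UNIFORMLY CONVEX SPACES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $E$ be a 2-uniformly convex real Banach space and $0<\alpha\le1$. We prove that $E$ has Rademacher type $1+\alpha$ as soon as one locally $\alpha$-Hölder monotone map, defined on an open subset of $E$, has a non-meagre range or is well-posed at a single point. The converse holds if $E$ is a UMD space or $\alpha=1$. On infinite-dimensional $L^p$, $1<p<2$, the modulus of continuity of every such well-posed map is at least $ct^{p-1}$ at all small scales, which is the order attained by the duality map. When $E$ does not have type $1+\alpha$, every deterministic method can be made arbitrarily slow by an arbitrarily small compact affine perturbation of any $\alpha$-Hölder monotone variational inequality with an interior solution.

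**Keywords:** Monotone map, duality map, well-posedness, Rademacher type, arbitrarily slow convergence.

## 1. INTRODUCTION

Throughout, $E$ is a real Banach space, $E^*$ is its dual, and $B(z,R)$ is the closed ball with centre $z$ and radius $R$. For $C\subset E$, we say that $A:C\to E^*$ is

- *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in C$;
- *$\alpha$-Hölder* if $\|Ax-Ay\|\le L\|x-y\|^\alpha$ for some $L>0$ and all $x,y\in C$, and *Lipschitz* if this holds with $\alpha=1$;
- *well-posed at* $z\in\operatorname{int}C$ if there is a ball $B(z,\rho)\subset C$ in which every sequence with $Ax_n\to Az$ converges in norm to $z$.

Well-posedness says only that, near $z$, a small residual means a small error. It follows from strong monotonicity, from uniform monotonicity, and from an error bound for $\|x-z\|$ of any order.

For convex $C$, we write $VI(C,A)$ for the set of solutions $u\in C$ of the variational inequality
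$$\langle Au,v-u\rangle\ge0\qquad\forall\,v\in C.\tag{1}$$
An interior point of $C$ solves (1) exactly when it is a zero of $A$.

Korpelevich [14] introduced the extragradient method for (1) with $A$ monotone and Lipschitz. In Hilbert spaces, Censor, Gibali and Reich [7] replaced one of its projections by a projection onto a half-space, and Nadezhkina and Takahashi [18] obtained strong convergence by a hybrid step. These ideas were carried over to 2-uniformly convex and uniformly smooth spaces by Nakajo [19], Cai *et al.* [6], and Minjibir, Osisiogu and Nnyaba [17], among others. The standard examples are $L^p$ and the Sobolev spaces $W^{1,p}$ with $1<p<2$.

The stated motivation of [17] is that many models are not naturally set in Hilbert space. Its convergence theorem gives no rate, and its example, which converges geometrically, is on the real line. This raises two questions. How smooth can a well-posed monotone model in such a space be? Can strong convergence have a rate there, at least for typical problems?

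For gradients, the first question is classical. A well-posed convex potential produces a smooth bump function, and the smoothness of bump functions is limited by the geometry of the space; see Bonic and Frampton [4], Fabian, Whitfield and Zizler [11], and the book [9]. General monotone maps are not subject to these limits. For instance, $(x,y)\mapsto(y,-x)$ is a linear monotone isomorphism of $L^p\times L^{p'}$ onto its dual, although for $p\neq2$ this space has no bump function with Lipschitz derivative. Here and below, $p'=p/(p-1)$. Without monotonicity even less can be said, since Bates [2] showed that every infinite-dimensional Banach space has a Lipschitz $C^1$ map onto every separable Banach space.

Concerning the second question, Bauschke, Deutsch and Hundal [3] proved that alternating projections onto two subspaces converge either linearly or arbitrarily slowly. Davis and Yin [8] gave arbitrarily slow examples for Douglas–Rachford splitting. These results concern particular methods and degenerate problems in Hilbert space, where the strongly monotone problems form a dense open set and can be solved at a linear rate.

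The purpose of this paper is to answer both questions for interior solutions. We prove the following.

1. Let $E$ be 2-uniformly convex. If a locally $\alpha$-Hölder monotone map on an open set is well-posed somewhere, or has a non-meagre range, then $E$ has type $1+\alpha$. If $E$ is also UMD, such a map exists exactly when some equivalent norm has a duality map that is $\alpha$-Hölder on bounded sets (Theorems 1 and 3).
2. On infinite-dimensional $L^p$ and on $W_0^{1,p}$, the duality map is extremal. For $p<2$, no well-posed monotone map has a modulus of continuity of smaller order than $t^{p-1}$. For $p>2$, no continuous monotone map has a solution map with modulus of smaller order than $t^{1/(p-1)}$ near an interior solution (Theorem 2 and Corollary 1).
3. Let $E$ be 2-uniformly convex and not of type $1+\alpha$. Then, arbitrarily near every $\alpha$-Hölder monotone problem with an interior solution, there are problems on which a given deterministic method is arbitrarily slow (Theorem 4). Consequently, among 2-uniformly convex spaces, a rate of strong convergence on some nonempty open set of Lipschitz monotone equations exists only in those isomorphic to Hilbert spaces (Corollary 2).

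The inequality of Enflo type [10, 13], which holds for arbitrary maps, is enough for the endpoint $\alpha=1$. On $L^p$, however, it gives information only for $\alpha>p/2$, whereas the true threshold is $p-1$. To reach it, we show that a monotone map is asymptotically *linear* along random sums with small terms. We then cut an extremal sum into independent blocks, enlarge each block to the original size, and use the type of $E^*$ to produce cancellation.

## 2. PRELIMINARY

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent uniform random signs. A *Rademacher sum* is a finite sum $X=\sum_i\varepsilon_ix_i$ with $x_i\in E$. The space $E$ has *type* $s\in[1,2]$ with constant $T$ if always
$$\Big(\mathbb E\Big\|\sum_i\varepsilon_ix_i\Big\|^s\Big)^{1/s}\le T\Big(\sum_i\|x_i\|^s\Big)^{1/s}.$$
By Kahane's inequality, using $\mathbb E\|X\|$ on the left defines the same property. The reverse inequality with $s=2$ defines *cotype* 2. The Doob martingale differences of $\|X\|$ are bounded by the numbers $\|x_i\|$, so in every Banach space
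$$\operatorname{Var}\|X\|\le\sum_i\|x_i\|^2.\tag{2}$$

We say that $E$ *contains $\ell_p^n$ uniformly* if for every $n$ there are $e_1,\dots,e_n\in E$ with
$$\Big(\sum_i|a_i|^p\Big)^{1/p}\le\Big\|\sum_ia_ie_i\Big\|\le2\Big(\sum_i|a_i|^p\Big)^{1/p}\qquad\forall\,a\in\mathbb R^n.\tag{3}$$
By the Maurey–Pisier theorem [16], an infinite-dimensional space has this property when $p$ is the supremum of its types.

The space $E$ is *2-uniformly convex* if its modulus of convexity is at least $c\epsilon^2$ for some $c>0$. It is a *UMD space* if martingale differences are unconditional in $L^2(E)$. Closed subspaces of $L^p$, $1<p<\infty$, are UMD spaces. The normalized duality map is denoted by $J$. It is monotone, satisfies $\|Jx\|=\|x\|$, and is onto when $E$ is reflexive.

We use the following standard facts; see [1, 9, 22].

(i) A 2-uniformly convex space is reflexive and has cotype 2, and its dual has type 2.

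(ii) A space of type 2 and cotype 2 is isomorphic to a Hilbert space (Kwapień [15]).

(iii) A UMD space of type $p\in(1,2]$ has an equivalent $p$-uniformly smooth norm. The duality map of such a norm is single-valued and $(p-1)$-Hölder on bounded sets.

(iv) For $1<p<\infty$, the space $L^p$, its subspaces and its quotients are $\min(p,2)$-uniformly smooth and have type $\min(p,2)$.

**Lemma 1** (Ivanisvili, van Handel and Volberg [13, Theorem 1.1]). *Let $Z$ have type 2 with constant $T$, and let $f:\{-1,1\}^n\to Z$. Write $\varepsilon^{(i)}$ for $\varepsilon$ with its $i$-th sign reversed. Then*
$$\mathbb E\|f(\varepsilon)-f(-\varepsilon)\|^2\le\frac{\pi^2T^2}{2}\sum_{i=1}^n\mathbb E\|f(\varepsilon)-f(\varepsilon^{(i)})\|^2.$$

**Lemma 2** (Rockafellar [23], Browder; see [24, Chapter 32]). *Let $E$ be reflexive and $M:E\to2^{E^*}$ maximal monotone. Let $N_B$ be the normal cone map of a closed ball $B$ whose interior meets the domain of $M$. Then $M+N_B$ is maximal monotone and onto $E^*$.*

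**Lemma 3** (Kenderov; see [21, Theorem 2.30]). *An everywhere defined maximal monotone map on a reflexive space is single-valued and norm-to-norm upper semicontinuous at each point of a dense $G_\delta$ set.*

The last two lemmas connect the size of the range with well-posedness.

**Lemma 4.** *Let $E$ be reflexive, $U\subset E$ nonempty and open, and $A:U\to E^*$ monotone. There is a dense $G_\delta$ set $G\subset E^*$ such that $A$ is well-posed at every $z\in U$ with $Az\in G$. In particular, if $A(U)$ is not meagre, then $A$ is well-posed at some point.*

*Proof.* We may assume $0\in U$. Let $M$ be a maximal monotone extension of $A$. By Lemma 2, the map $S_n=(M+N_{B(0,n)})^{-1}$ is maximal monotone and everywhere defined on $E^*$. Let $G$ be the intersection over $n\ge1$ of the sets given by Lemma 3.

Suppose $Az\in G$. Choose $\rho$ and $n$ with $B(z,\rho)\subset U\cap B(0,n)$. Every $x\in B(z,\rho)$ belongs to $S_n(Ax)$, so $S_n(Az)=\{z\}$. Upper semicontinuity of $S_n$ at $Az$ now gives well-posedness at $z$. □

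## 3. MAIN RESULT

A *modulus* is a nondecreasing subadditive function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(1)>0$ and $\omega(t)\to0$ as $t\to0$. Subadditivity gives
$$\omega(t)\ge\tfrac12\omega(1)\,t\qquad(0\le t\le1).\tag{4}$$

In Lemmas 5–7, $\omega$ is a modulus and $A:B(0,R)\to E^*$ is a monotone map with
$$A0=0,\qquad\|Ax-Ay\|\le\omega(\|x-y\|).$$
We extend $A$ to $E$ by setting $Ax=A(Rx/\|x\|)$ for $\|x\|>R$. The extension need not be monotone. Since the radial retraction is 2-Lipschitz, it satisfies
$$\|Ax\|\le\omega(R),\qquad\|Ax-Ay\|\le2\omega(\|x-y\|)\qquad\forall\,x,y\in E.\tag{5}$$

The computation in the next lemma is the one behind the Fitzpatrick function [12] and the transportation formula for enlargements of monotone maps [5].

**Lemma 5.** *Let $x,y\in B(0,3R/4)$, $0\le\lambda\le1$ and $0<t\le R/4$. Then*
$$\|\lambda Ax+(1-\lambda)Ay-A(\lambda x+(1-\lambda)y)\|\le\frac{\langle Ax-Ay,x-y\rangle}{t}+\omega(t).$$

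*Proof.* Put $w=\lambda x+(1-\lambda)y$, and let $v=w+h$ with $\|h\|=t$. Then $v\in B(0,R)$, and monotonicity gives
$$\begin{aligned}0&\le\lambda\langle Ax-Av,x-v\rangle+(1-\lambda)\langle Ay-Av,y-v\rangle\\&=\lambda(1-\lambda)\langle Ax-Ay,x-y\rangle-\langle\lambda Ax+(1-\lambda)Ay-Av,h\rangle.\end{aligned}$$
Now use $\|Av-Aw\|\le\omega(t)$ and take the supremum over $h$. □

Put $\psi(t)=t\omega(t)$. We call a sequence of Rademacher sums $X_m=\sum_i\varepsilon_ix_{m,i}$ *thin* if
$$\sum_i\psi(\|x_{m,i}\|)\to0\qquad(m\to\infty).$$
For $a,b\ge0$ we have
$$\psi(a+b)\le4\big(\psi(a)+\psi(b)\big),\qquad a\,\omega(b)\le\psi(a)+\psi(b).\tag{6}$$
Hence the thin sequences form a vector space. By (2) and (4), every thin sequence satisfies
$$\operatorname{Var}\|X_m\|\to0.\tag{7}$$

Let $\mathcal T$ be the set of thin sequences with $\mathbb E\|X_m\|\le R/2$ for all large $m$. This set is convex and symmetric. For sequences of random vectors in $E^*$, we write $P_m\approx P'_m$ when $\mathbb E\|P_m-P'_m\|\to0$.

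**Lemma 6** (asymptotic linearity). *Let $(X^1_m),\dots,(X^k_m)\in\mathcal T$, and let $\lambda_1,\dots,\lambda_k\ge0$ have sum 1. Then*
$$A\Big(\sum_j\lambda_jX^j_m\Big)\approx\sum_j\lambda_jAX^j_m.$$
*In particular, if $(X_m)\in\mathcal T$ and $0\le\lambda\le1$, then $A(\lambda X_m)\approx\lambda AX_m$ and $A(-X_m)\approx-AX_m$.*

*Proof.* Since $\mathcal T$ is convex, induction reduces the claim to two sequences, $X_m=\sum_i\varepsilon_ix_{m,i}$ and $Y_m=\sum_i\varepsilon_iy_{m,i}$.

The vector $X_m-\varepsilon_ix_{m,i}$ is independent of $\varepsilon_i$. Therefore, by (5) and (6),
$$\begin{aligned}|\mathbb E\langle AX_m,Y_m\rangle|&=\Big|\sum_i\mathbb E\big\langle AX_m-A(X_m-\varepsilon_ix_{m,i}),\varepsilon_iy_{m,i}\big\rangle\Big|\\&\le2\sum_i\omega(\|x_{m,i}\|)\,\|y_{m,i}\|\to0.\end{aligned}$$
This applies to any two thin sequences. Hence $Q_m=\langle AX_m-AY_m,X_m-Y_m\rangle$ satisfies $\mathbb EQ_m\to0$.

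Let $\Omega_m$ be the event that $X_m$ and $Y_m$ both lie in $B(0,3R/4)$. By (7) and Chebyshev's inequality, $\mathbb P(\Omega_m)\to1$. By (5) and (7), the second moments of $Q_m$ are bounded. The Cauchy–Schwarz inequality then gives $\mathbb E(Q_m1_{\Omega_m})\to0$.

Apply Lemma 5 on $\Omega_m$ and the bound (5) on its complement. For every $t\in(0,R/4]$ we obtain
$$\limsup_m\mathbb E\|\lambda AX_m+(1-\lambda)AY_m-A(\lambda X_m+(1-\lambda)Y_m)\|\le\omega(t).$$
Let $t\to0$. The last two assertions follow by taking $Y_m=0$, and by taking $Y_m=-X_m$ with $\lambda=1/2$. □

**Lemma 7** (splitting). *Suppose that $E^*$ has type $s$ with constant $T$. Let $(X_m)\in\mathcal T$, $k\ge1$ and $\theta\ge1/k$. Suppose that the indices of each $X_m$ are partitioned into $k$ blocks, with block sums $X^1_m,\dots,X^k_m$, so that $\mathbb E\|X^j_m\|\le\theta R/2$ for all $j$ and all large $m$. Then*
$$\limsup_m\mathbb E\|AX_m\|\le T\,\omega(R)\,\theta\,k^{1/s}.$$

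*Proof.* The enlarged blocks $Y^j_m=X^j_m/\theta$ form sequences in $\mathcal T$. Their average is $X_m/(k\theta)$, and $k\theta\ge1$. Put
$$W^j_m=\tfrac12\big(AY^j_m-A(-Y^j_m)\big).$$
Three applications of Lemma 6 give
$$\frac1{k\theta}AX_m\approx A\Big(\frac{X_m}{k\theta}\Big)\approx\frac1k\sum_jAY^j_m\approx\frac1k\sum_jW^j_m.$$
The vectors $W^1_m,\dots,W^k_m$ depend on disjoint sets of signs. They are therefore independent, and each is symmetric with norm at most $\omega(R)$. Multiplying them by new independent signs does not change their joint law. The type inequality thus gives
$$\mathbb E\Big\|\sum_jW^j_m\Big\|\le T\omega(R)k^{1/s},$$
and the result follows. □

We can now show that a monotone map which is too smooth for the space almost repeats its central value on every small sphere.

**Theorem 1.** *Let $0<\alpha\le1$ and $p=1+\alpha$. Suppose that $E^*$ has type $s$, where either $p<s$ or $p=s=2$. Let $Y$ be a closed subspace of $E$ which does not have type $p$. If $A:B(z,R)\to E^*$ is monotone and $\alpha$-Hölder, then*
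$$\inf\{\|A(z+u)-Az\|:\ u\in Y,\ \|u\|=r\}=0\qquad\text{for every }r\in(0,R/2].$$

*Proof.* After translating and subtracting a constant, we may assume $z=0$ and $A0=0$. Take $\omega(t)=Lt^\alpha$ and extend $A$ as above. The proof has three steps.

**Step 1: We choose almost extremal sums.** Let
$$\tau_m=\sup\Big\{\mathbb E\Big\|\sum_{i=1}^m\varepsilon_iy_i\Big\|:\ y_i\in Y,\ \sum_{i=1}^m\|y_i\|^p\le1\Big\}.$$
These numbers are finite and nondecreasing. They tend to infinity because $Y$ does not have type $p$. By homogeneity there are sums $X_m=\sum_{i\le m}\varepsilon_ix_{m,i}$ in $Y$ with
$$\mathbb E\|X_m\|=r,\qquad\sigma_m:=\Big(\sum_i\|x_{m,i}\|^p\Big)^{1/p}\le\frac{2r}{\tau_m}\to0.\tag{8}$$
Thus $(X_m)\in\mathcal T$.

**Step 2: We show that $\mathbb E\|AX_m\|\to0$.**

Suppose first that $p<s$, and fix $k$. Give the index $i$ the weight $\|x_{m,i}\|^p$. Distribute the indices among $k$ blocks one at a time, always choosing a block of least current weight. Before it receives its last index, a nonempty block has weight at most $\sigma_m^p/k$. By the definition of $\tau_m$ and (8), each block sum satisfies
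$$\mathbb E\|X^j_m\|\le\tau_m\sigma_mk^{-1/p}+\sigma_m\le3rk^{-1/p}$$
for large $m$. Lemma 7 with $\theta=3k^{-1/p}$ gives
$$\limsup_m\mathbb E\|AX_m\|\le3T\omega(R)\,k^{1/s-1/p}.$$
The sequence $(X_m)$ does not depend on $k$, so we may let $k\to\infty$.

Suppose next that $p=s=2$. Lemma 1 and (5) give
$$\mathbb E\|AX_m-A(-X_m)\|^2\le8\pi^2T^2L^2\sigma_m^2\to0.$$
Hence $AX_m\approx A(-X_m)$. By Lemma 6 we also have $A(-X_m)\approx-AX_m$, so $AX_m\approx0$.

**Step 3: We select points on the sphere.** By Step 2, (7) and (8),
$$\mathbb E\big(\|AX_m\|+\big|\|X_m\|-r\big|\big)\to0.$$
So $X_m$ takes a value $v_m\in Y$ with $Av_m\to0$ and $\|v_m\|\to r$. By (5), the points $u_m=rv_m/\|v_m\|$ satisfy $Au_m\to0$. □

The same mechanism gives a lower bound at every scale, with no Hölder hypothesis. For a map $A$ on a given ball, let
$$\omega_A(t)=\sup\{\|Ax-Ay\|:\ x,y\text{ in the ball},\ \|x-y\|\le t\}\in[0,\infty].$$

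**Theorem 2.** *Let $1<p<2$. Suppose that $E$ contains $\ell_p^n$ uniformly and that $E^*$ has type $s>p$. If $A:B(z,R)\to E^*$ is monotone and well-posed at $z$, then there is $c>0$ such that*
$$\omega_A(t)\ge c\,t^{p-1}\qquad\forall\,t\in(0,1].$$

*Proof.* Assume $z=0$ and $A0=0$, and let $\rho\le R$ be a radius of well-posedness. Suppose that $\omega_A(t_m)/t_m^{p-1}\to0$ for some $t_m\in(0,1]$.

The function $\omega=\omega_A$ is nondecreasing, and it is subadditive because the ball is convex. Since $\omega(t_m)\to0$ and $A$ is not constant, $\omega$ is a modulus. By (4), $t_m\to0$.

Put $n_m=\lceil t_m^{-p}\rceil$ and $\delta_m=n_m^{-1/p}$, so that $t_m/2\le\delta_m\le t_m$. Let $r=\min(\rho/4,1/2)$. With $n_m$ vectors as in (3), define
$$X_m=r\delta_m\sum_{i=1}^{n_m}\varepsilon_ie_i.$$
Then $r\le\|X_m\|\le2r\le R/2$ for every choice of signs. Each coefficient has norm at most $\delta_m$, and
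$$n_m\psi(\delta_m)=\frac{\omega(\delta_m)}{\delta_m^{p-1}}\le\frac{2\omega(t_m)}{t_m^{p-1}}\to0.$$
Hence $(X_m)\in\mathcal T$.

Fix $k$. For large $m$, divide the indices into $k$ blocks of size at most $2n_m/k$. By (3), every block sum has norm at most $2r(2/k)^{1/p}$. Lemma 7 gives
$$\limsup_m\mathbb E\|AX_m\|\le T\omega(R)(2/k)^{1/p}k^{1/s}.$$
Letting $k\to\infty$, we find values $u_m$ of $X_m$ with $Au_m\to0$ and $r\le\|u_m\|\le\rho$. This contradicts well-posedness. □

**Theorem 3.** *Let $E$ be 2-uniformly convex and $0<\alpha\le1$. Consider the following statements.*

*(a) $E$ has an equivalent norm whose duality map is single-valued and $\alpha$-Hölder on bounded sets.*

*(b) Some locally $\alpha$-Hölder monotone map on an open subset of $E$ has a non-meagre range in $E^*$.*

*(c) Some locally $\alpha$-Hölder monotone map on an open subset of $E$ is well-posed at some point.*

*(d) $E$ has type $1+\alpha$.*

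*Then (a) ⇒ (b) ⇒ (c) ⇒ (d). If $E$ is a UMD space, or if $\alpha=1$, all four are equivalent. For $\alpha=1$ they hold exactly when $E$ is isomorphic to a Hilbert space.*

*Proof.* By fact (i), $E$ is reflexive and $E^*$ has type 2. Duality maps on $E$ are therefore onto, so (a) implies (b). By Lemma 4, (b) implies (c).

If (d) fails, apply Theorem 1 with $Y=E$ on small balls. It shows that no locally $\alpha$-Hölder monotone map is well-posed at any point. Thus (c) implies (d).

For UMD spaces, (d) implies (a) by fact (iii). For $\alpha=1$, statement (d) makes $E$ isomorphic to a Hilbert space by facts (i) and (ii). This in turn implies (a), because the duality map of a Hilbert norm is linear. □

Theorem 2 can also be applied to the inverse of a monotone map. In this way it covers both sides of $p=2$.

**Corollary 1.** *Let $E$ be an infinite-dimensional space $L^p(\mu)$, or the space $W^{1,p}_0(\Omega)$ on a nonempty bounded open set $\Omega\subset\mathbb R^d$ with norm $(\sum_j\|\partial_ju\|_p^p)^{1/p}$. Let $C\subset E$ be convex, $z\in\operatorname{int}C$, and $A:C\to E^*$ monotone.*

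*(a) Let $1<p<2$, and suppose that $A$ is well-posed at $z$. Then on every ball in $C$ centred at $z$ there is $c>0$ with $\omega_A(t)\ge ct^{p-1}$ for $0<t\le1$.*

*(b) Let $2<p<\infty$, and suppose that $A$ is continuous at $z$. Let $S$ be a map on a ball centred at $Az$ with $S(b)\in VI(C,A-b)$ and $S(Az)=z$. Then there is $c>0$ with $\omega_S(t)\ge ct^{1/(p-1)}$ for $0<t\le1$.*

*Both orders are attained when $C=E$ and $A=J$.*

*Proof.* Disjointly supported unit vectors $e_i$ span an isometric copy of $\ell_p$ in $E$, and the functionals $Je_i$ span an isometric copy of $\ell_{p'}$ in $E^*$. Also, $E$ is isometric to a subspace of an $L^p$ space, so $E^*$ is a quotient of an $L^{p'}$ space.

For $p<2$, the dual has type 2 by fact (iv). So (a) follows from Theorem 2.

For (b), adding the variational inequalities for $b$ and $b'$ gives
$$\langle b-b',Sb-Sb'\rangle\ge\langle A(Sb)-A(Sb'),Sb-Sb'\rangle\ge0.$$
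Thus $S$ is a monotone map from a ball of $E^*$ into $E^{**}=E$. If $Sb_n\to z$, then eventually $Sb_n\in\operatorname{int}C$, and so $b_n=A(Sb_n)\to Az$. Hence $S$ is well-posed at $Az$. Since $E$ has type $2>p'$, Theorem 2 applies on $E^*$ and gives the exponent $p'-1=1/(p-1)$.

The last assertion follows from facts (iii) and (iv), because $J^{-1}$ is the duality map of $E^*$. □

**Remark 1.** For $1<p<2$, the $p$-Laplacian is a $(p-1)$-Hölder monotone map of $W^{1,p}_0(\Omega)$ onto its dual. By Lemma 4 and Corollary 1, every monotone map on this space which is locally Hölder of a higher order has a meagre range. This includes all monotone $C^1$ maps, whether or not they are differential operators or gradients. For such a map, the equation $Ax=b$ has no solution for generic $b$.

## 4. APPLICATION

In this section we apply Theorem 1 to the speed of iterative algorithms.

A *method* on $C$ is a deterministic rule which, for each $n\ge0$, uses the values $Ay_1,\dots,Ay_n$ to produce an output $x_n\in E$ and a new query point $y_{n+1}\in C$. Its memory and its auxiliary computations, projections included, are unrestricted. The proof below uses the resisting oracle idea of Nemirovsky and Yudin [20].

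**Theorem 4.** *Let $E$ be 2-uniformly convex and not of type $1+\alpha$, where $0<\alpha\le1$. Let $C\subset E$ be convex and $A:C\to E^*$ monotone. Suppose that $Az=0$ and that $A$ is $\alpha$-Hölder on a ball $B(z,R)\subset C$.*

*Fix a method, a number $\eta>0$ and positive numbers $r_n\to0$. Then there are a compact linear map $K:E\to E^*$ and $b\in E^*$, with $\|K\|+\|b\|\le\eta$, such that:*

*(a) $\widetilde A=A+K+b$ is monotone on $C$ and has a zero in $B(z,\eta)\cap\operatorname{int}C$;*

*(b) the outputs of the method applied to $\widetilde A$ satisfy*
$$\operatorname{dist}\big(x_n,VI(C,\widetilde A)\big)\ge r_n\qquad\text{for all sufficiently large }n.$$

*Proof.* We move the zero after each query while preserving all earlier answers. There are four steps.

**Step 1: We set up the induction.** Put $d=\min(\eta,R/4)$. Choose $n_1<n_2<\cdots$ such that $3r_j\le2^{-k-1}d$ for $j\ge n_k$. Set $\rho_{n_{k+1}}=2^{-k-1}d$ for $k\ge1$, and $\rho_n=2^{-n-2}d$ for all other $n\ge0$. Then
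$$\sum_n\rho_n\le d,\qquad\sup_{n\ge j}\rho_n\ge3r_j\quad(j\ge n_1).\tag{9}$$

Fix $v\ne z$. At stage $n$ we shall have:

- a map $A_n$ which differs from $A$ by a continuous affine map of finite rank;
- a finite-dimensional affine subspace $V_n$ containing $v$;
- a point $z_n\notin V_n$ with $\|z_n-z\|\le\sum_{j<n}\rho_j$;
- a quadratic form $q_n$ which is a finite sum of squares of continuous linear functionals.

Write $W_n$ for the linear span of $V_n-v$ and $z_n-v$. We require:

(I1) $A_nz_n=0$;

(I2) $\langle A_nx-A_ny,x-y\rangle\ge q_n(x-y)$ for all $x,y\in C$;

(I3) $q_n$ is positive definite on $W_n$;

(I4) the first $n$ queries of the method applied to $A_n$ lie in $V_n$.

To start, choose $f\in E^*$ with $\langle f,z-v\rangle\ne0$ and $\|f\|^2(1+\|z\|)\le\eta/2$. Put
$$A_0x=Ax+\langle f,x-z\rangle f,\qquad V_0=\{v\},\qquad z_0=z,\qquad q_0(h)=\langle f,h\rangle^2.$$

**Step 2: We find an approximate zero in a new direction.** Let $x_n$ and $y_{n+1}$ be the output and the query produced from the first $n$ answers of $A_n$. Let $V_{n+1}$ be the affine hull of $V_n\cup\{z_n,x_n,y_{n+1}\}$. Put $F=V_{n+1}-v$, a finite-dimensional subspace containing $W_n$.

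By (I3), there is a linear projection $\pi:E\to W_n$ which is orthogonal for $q_n$. It satisfies $q_n(\pi h)\le q_n(h)$. Let $\ell_0$ be the functional on $W_n$ which vanishes on $V_n-v$ and equals 1 at $z_n-v$, and put $\ell=\ell_0\circ\pi$. Since $W_n$ is finite-dimensional, there is $\kappa>0$ with
$$\|\pi h\|^2\le\kappa q_n(h),\qquad|\langle\ell,h\rangle|\,\|\pi h\|\le\kappa q_n(h)\qquad\forall\,h\in E.\tag{10}$$
In particular, $\pi$ and $\ell$ are bounded.

Choose a finite set $\Psi$ of norm-one functionals with $\max_{g\in\Psi}|\langle g,w\rangle|\ge\|w\|/2$ for all $w\in F$. Let
$$Y=\{u\in E:\ q_n(u)=0\ \text{ and }\ \langle g,u\rangle=0\ \ \forall\,g\in\Psi\}.$$
This is a closed subspace of finite codimension, so it does not have type $1+\alpha$. For $u\in Y$ and $w\in F$ we have $\|w\|\le2\|u-w\|$. Together with (10), this gives
$$\pi u=0,\qquad\operatorname{dist}(u,F)\ge\|u\|/3\qquad\forall\,u\in Y.\tag{11}$$

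Let $\delta>0$, to be fixed in Step 3. The map $A_n$ is monotone and $\alpha$-Hölder on $B(z_n,R/2)\subset B(z,R)$. By Theorem 1, there is $u_n\in Y$ with
$$\|u_n\|=\rho_n,\qquad\|A_n(z_n+u_n)\|\le\delta.$$
Put $z_{n+1}=z_n+u_n$. By (11), $z_{n+1}\notin V_{n+1}$, and there is $g_n\in E^*$ with
$$\|g_n\|=1,\qquad g_n|_F=0,\qquad\langle g_n,u_n\rangle\ge\rho_n/3.\tag{12}$$

**Step 3: We make $z_{n+1}$ an exact zero.** Choose a finite set $\Gamma\subset E^*$ containing $g_n$ whose common kernel meets $W_{n+1}$ exactly in $W_n$. Define
$$Dh=\gamma\sum_{g\in\Gamma}\langle g,h\rangle g,$$
with $\gamma>0$ so small that $\|D\|\le\delta$. Put
$$a=A_nz_{n+1}+D(z_{n+1}-v),\qquad c=a+\langle a,u_n\rangle\ell,$$
$$Ph=-\langle\ell,h\rangle c+\langle c,h-\pi h\rangle\ell,\qquad A_{n+1}x=A_nx+(D+P)(x-v).$$

Both $D$ and $P$ vanish on $V_n-v$. So $A_{n+1}=A_n$ on $V_n\cap C$, the first $n$ answers are unchanged, and (I4) holds at stage $n+1$.

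For $h=z_{n+1}-v$ we have $\langle\ell,h\rangle=1$ and $h-\pi h=u_n$. Also $\langle c,u_n\rangle=\langle a,u_n\rangle$, because $\langle\ell,u_n\rangle=0$. Hence $Ph=-a$, which proves (I1).

For arbitrary $h\in E$, (10) gives
$$\langle Ph,h\rangle=-\langle\ell,h\rangle\langle c,\pi h\rangle\ge-\kappa\|c\|\,q_n(h).$$
We have $\|a\|\le\delta(1+\|z_n-v\|+\rho_n)$. So $\|c\|$ and $\|P\|$ are at most a constant times $\delta$, and the constant does not depend on $\delta$, $u_n$, $\Gamma$ or $\gamma$. We fix $\delta$ so small that
$$\kappa\|c\|\le2^{-n-2},\qquad\|D+P\|(1+\|v\|)\le2^{-n-2}\eta.\tag{13}$$
Then (I2) holds at stage $n+1$ with
$$q_{n+1}(h)=(1-2^{-n-2})\,q_n(h)+\gamma\sum_{g\in\Gamma}\langle g,h\rangle^2.\tag{14}$$
If $h\in W_{n+1}$ and $q_{n+1}(h)=0$, then $h\in W_n$ and $q_n(h)=0$, so $h=0$. This proves (I3) and completes the induction.

**Step 4: We pass to the limit.** By (13), the affine maps $A_n-A$ converge uniformly on bounded sets to a map $K+b$, where $K$ is compact and $\|K\|+\|b\|\le\eta$. By (9), the points $z_n$ converge to some $z_\infty\in B(z,d)$, and $\widetilde Az_\infty=0$.

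By (14), $q_m\ge q_n/2$ for all $m\ge n$. Therefore
$$\langle\widetilde Ax-\widetilde Ay,x-y\rangle\ge\tfrac12q_n(x-y)\qquad\forall\,x,y\in C,\ \forall\,n.\tag{15}$$
This proves (a). Since $\widetilde A=A_n$ on $V_n\cap C$, the method applied to $\widetilde A$ produces exactly the outputs $x_n$ used above.

Let $w\in VI(C,\widetilde A)$. Then $\langle\widetilde Aw-\widetilde Az_\infty,w-z_\infty\rangle\le0$. By (14) and (15),
$$\langle g_n,w-z_\infty\rangle=0\qquad\forall\,n.$$
For $m>n$ we have $q_m(u_m)=0$ and $q_m\ge q_{n+1}/2$, so $\langle g_n,u_m\rangle=0$. For $j\le n$, both $x_j$ and $z_n$ lie in $V_{n+1}$, so $\langle g_n,z_n-x_j\rangle=0$. Combining these facts with (12), we obtain
$$\|w-x_j\|\ge\langle g_n,w-x_j\rangle=\langle g_n,u_n\rangle\ge\rho_n/3\qquad(n\ge j).$$
Now (9) gives (b). □

Let $\mathcal M$ be the set of Lipschitz monotone maps $A:E\to E^*$ which have a zero. We give it the metric $\|A0-A'0\|+\operatorname{Lip}(A-A')$.

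**Corollary 2.** *For a 2-uniformly convex space $E$, the following are equivalent.*

*(a) $E$ is isomorphic to a Hilbert space.*

*(b) Some method converges at a geometric rate to a zero of $A$, for every $A$ in a dense open subset of $\mathcal M$.*

*(c) There are a method, positive numbers $r_n\to0$ and a nonempty open set $\mathcal O\subset\mathcal M$ such that $\operatorname{dist}(x_n,A^{-1}0)=O(r_n)$ for every $A\in\mathcal O$.*

*The ratio in (b) and the constants in (b) and (c) may depend on $A$.*

*Proof.* Statement (b) implies (c) with $r_n=1/(n+1)$. If (a) fails, then $E$ does not have type 2, and Theorem 4 with $\alpha=1$ and the sequence $\sqrt{r_n}$ contradicts (c).

Assume (a). We may take $E=E^*$ to be a Hilbert space. The strongly monotone maps form an open subset of $\mathcal M$. It is dense, because if $Az=0$ we may add $\eta(x-z)$ to $Ax$.

We use the extragradient method with step halving, starting from $\lambda=1$. At the current point $x$, compute $y=x-\lambda Ax$. If $\lambda\|Ax-Ay\|>\frac12\|x-y\|$, halve $\lambda$ and repeat. Otherwise move to $x^+=x-\lambda Ay$.

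Since $A$ is Lipschitz, $\lambda$ is eventually constant. If $A$ is $\beta$-strongly monotone and $Az=0$, each accepted step satisfies
$$\begin{aligned}\|x^+-z\|^2&=\|x-z\|^2-2\lambda\langle Ay,y-z\rangle+\lambda^2\|Ax-Ay\|^2-\|x-y\|^2\\&\le\|x-z\|^2-2\lambda\beta\|y-z\|^2-\tfrac34\|x-y\|^2\\&\le\big(1-\min(\lambda\beta,\tfrac38)\big)\|x-z\|^2.\end{aligned}$$
This proves (b). □

**Remark 2.** Algorithm (16) of [17], with the identity as its relatively nonexpansive map, is a method in our sense. Its step size condition is a strict inequality, so it survives a sufficiently small perturbation $K+b$. Suppose that a space covered by [17] is not isomorphic to a Hilbert space. Then, arbitrarily near every admissible problem with an interior solution, there are admissible problems on which the algorithm converges more slowly than any prescribed null sequence. Theorem 4 shows that the same holds for every deterministic modification of it, such as inertia, line search or restarts.

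## 5. EXAMPLES

The first example shows that the hypothesis $s>p$ in Theorem 2 cannot be weakened to $s\ge p$. It also determines the best exponent on the product spaces used for saddle point problems.

**Example 1.** *Let $E=L^p(0,1)\times L^r(0,1)$ with $1<p\le r<\infty$. The largest $\alpha\in(0,1]$ for which a locally $\alpha$-Hölder monotone map on $E$ can be well-posed at a point is*
$$\alpha=\begin{cases}1,&\text{if }\ \frac1p+\frac1r\le1,\\[2pt]p-1,&\text{if }\ \frac1p+\frac1r>1.\end{cases}$$

Suppose first that $1/p+1/r>1$. Then $p<2$, and $E^*$ has type $\min(2,r')>p$. Theorem 2 gives $\alpha\le p-1$, and the map $(x,y)\mapsto(Jx,Jy)$ attains this value. If instead $p\ge2$, the same map is Lipschitz on bounded sets.

In the remaining case $r'\le p<2$. There is then a linear isometric embedding $Q:L^p\to L^{r'}$ [1, Chapter 6]. Define
$$A(x,y)=(Q^*y,\ Jy-Qx).$$
This map is monotone, and it is Lipschitz on bounded sets because $r>2$. With $\delta=\|Q^*y\|+\|Jy-Qx\|$, we have
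$$\|x\|\le\|y\|+\delta,\qquad\|y\|^2=\langle A(x,y),(x,y)\rangle\le\delta(\|x\|+\|y\|).$$
Hence $\|y\|\le3\delta$ and $\|x\|\le4\delta$, so $A$ is well-posed at $0$. Thus, for fixed $p<2$, the best exponent jumps from $p-1$ to $1$ when $r$ reaches $p'$.

**Example 2.** Let $E=L^p(0,1)$ with $1<p<2$, and let $0\ne f\in E^*$.

The map $x\mapsto\|x\|f$ is Lipschitz and well-posed at $0$. So monotonicity is needed in Theorems 1–3.

The map $J$ is monotone and satisfies $\|Jx-J0\|=\|x\|$. So the Hölder condition on a ball cannot be replaced by a Hölder condition at its centre alone.

Finally, let $C$ be the unit ball and $A\equiv-f$. The solution of (1) is $J^{-1}f/\|f\|$, which is a locally Lipschitz function of $f$. So the curvature of the constraint can stabilize a boundary solution, and the restriction to interior points cannot simply be dropped.

## 6. CONCLUDING REMARKS

In a 2-uniformly convex UMD space, well-posed monotone maps have exactly the same possible Hölder exponents as the duality maps of equivalent norms. On infinite-dimensional $L^p$ with $1<p<2$, the Lipschitz class used in the extragradient literature therefore contains no map that is well-posed at an interior point. Within that class, no deterministic method has a rate of strong convergence on a nonempty open set of equations. A convergence theory meant to include well-posed equations in these spaces has to admit moduli of continuity as large as $t^{p-1}$, as the line search approach of [6] does.

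Two cases are not settled here. We have not proved the implication (d) ⇒ (c) of Theorem 3 for $\alpha<1$ without the UMD property, and Theorem 4 does not treat randomized methods.
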